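\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Ppost}{\mathbb{P}_{\mathrm{post}}}
\newcommand{\MAP}{\widehat{\pi}_{\mathrm{MAP}}}
\DeclareMathOperator{\ov}{overlap}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A Short Proof of the Sharp Thresholds\\ for Attributed Gaussian Graph Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider two networks whose Gaussian edge weights and node features are correlated through a hidden permutation. Yarandi and Ganassali determined the thresholds for exact, almost exact and partial recovery of this permutation. We give a short, self-contained proof of their three theorems under the same hypotheses, including the $\log\log n$ term in the converse for exact recovery. Given the first network, the model is a Gaussian channel whose codewords are permuted copies of one vector, and a single estimate of Euclidean norms serves all three theorems. The longest step of the original proof, a lower bound on the posterior partition function, becomes a change of measure. As a result, the impossibility of partial recovery follows from the same first moment bound that gives almost exact recovery.
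\end{abstract}

\section{Introduction and related work}
In a matching problem, one observes two correlated data sets about the same $n$ users and tries to find which records belong together. The records may describe users, pairs of users, or both. We go through these three cases, with attention to how the impossibility results have been proved.

\subsection{Feature-based database matching}
Suppose that each user has $d$ Gaussian features, with correlation $\eta$ between the two data sets, and that $d=\omega(\log n)$. Exact recovery has its threshold at $\eta^2d\sim4\log n$ \citep{DCK19}, while all but $o(n)$ users can already be matched above $\eta^2d\sim2\log n$ \citep{DCK23}. Below the latter level, no positive fraction can be matched. \citet{WYFM26} prove this by computing a free energy with a conditional second moment method. \citet{WH26} treat any fixed number of databases by a different argument, which adds auxiliary labels and compares divergences. Neither of these two models has edge weights.

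\subsection{Graph matching}
For two complete graphs with Gaussian weights of correlation $\rho$, \citet{Gan22} located the threshold for exact recovery at $\rho^2n\sim4\log n$. \citet{WXY22} showed that partial recovery also fails below it. Their proof combines a truncated second moment of the likelihood ratio with the I-MMSE formula. \citet{VM25} extended the result to several graphs by studying the posterior as a Gibbs measure. The hard step in their approach is to estimate the typical size of its partition function.

\subsection{Attributed graph matching}
With both Gaussian edges and Gaussian features, \citet{HTY26} obtained upper and lower bounds, and \citet{YG26} found the sharp thresholds. To our knowledge, the latter paper contains the only proof of these thresholds so far. It follows the Gibbs approach. To bound the partition function from below, it runs a conditional second moment method on a specially constrained set of permutations, and then amplifies the resulting small probability through concentration of the free energy.

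The purpose of this note is to prove the same theorems more simply. The partition function is, up to an explicit factor, a likelihood ratio, and a likelihood ratio is rarely small under the law in its numerator. This gives the required lower bound directly. The other steps reduce to elementary Euclidean geometry once the first network is held fixed.

\section{Problem formulation and main results}
\subsection{Notations}
Let $\cS_n$ be the group of permutations of $[n]=\{1,\dots,n\}$. For $\sigma\in\cS_n$, put $D_\sigma=\{i:\sigma(i)\neq i\}$, and let $\cS_{n,t}=\{\sigma:|D_\sigma|=t\}$. Thus $|\cS_{n,t}|\le\binom nt t!\le n^t$. We write $\ov(\pi,\pi')=\frac1n|\{i:\pi(i)=\pi'(i)\}|$.

An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as $n\to\infty$. All asymptotic notation refers to deterministic bounds that are uniform in the permutations and in $t$. The standard Gaussian tail $Q(r)=\dP(\mathcal N(0,1)>r)$ satisfies $Q(r)\le e^{-r^2/2}$ for $r\ge0$, and $Q(r)\sim e^{-r^2/2}/(r\sqrt{2\pi})$ as $r\to\infty$.

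\subsection{Problem formulation}
Let $\pi^\star$ be uniform on $\cS_n$. We observe symmetric $n\times n$ matrices $A,B$ with zero diagonal, and $n\times d$ matrices $X,Y$. Given $\pi^\star$, the pairs
\[
\big(A_{i,j},B_{\pi^\star(i),\pi^\star(j)}\big)_{i<j}
\qquad\text{and}\qquad
\big(X_{i,k},Y_{\pi^\star(i),k}\big)_{i\in[n],\,k\in[d]}
\]
are independent and bivariate Gaussian with standard marginals. Pairs of the first kind have correlation $\rho\in[0,1]$, and pairs of the second kind have correlation $\eta\in[0,1]$. The parameters $d,\rho,\eta$ may depend on $n$. An estimator is a measurable function $\widehat\pi$ of $(A,B,X,Y)$ with values in $\cS_n$. The maximum-a-posteriori estimator is denoted by $\MAP$. Set
\[
a=\frac{\rho^2n}{1-\rho^2},\qquad b=\frac{\eta^2d}{1-\eta^2},\qquad I=\frac{a+2b}{4}.
\]

\subsection{Main results}
The following are Theorems 1--3 of \citet{YG26}. We obtain both positive statements for the same estimator $\MAP$. Throughout the paper, $\varepsilon>0$ is fixed, $d=\omega(\log n)$, and inequalities between parameters are assumed for all large $n$.

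\begin{theorem}[\textbf{Exact recovery}]\label{thm:exact}
Let $d=\omega(\log n)$.
\begin{itemize}
\item[$(i)$] If $a+b\ge4(1+\varepsilon)\log n$, then $\dP(\MAP=\pi^\star)=1-o(1)$.
\item[$(ii)$] If $a+b\le4\log n-\log\log n-\omega(1)$, then $\sup_{\widehat\pi}\dP(\widehat\pi=\pi^\star)=o(1)$.
\end{itemize}
\end{theorem}

\begin{theorem}[\textbf{Achievability of almost exact recovery}]\label{thm:almost}
Let $d=\omega(\log n)$ and $a+2b\ge4(1+\varepsilon)\log n$. For every $\delta\in(0,1)$,
\[
\dP\big(\ov(\MAP,\pi^\star)>\delta\big)=1-o(1).
\]
\end{theorem}

\begin{theorem}[\textbf{Impossibility of partial recovery}]\label{thm:partial}
Let $d=\omega(\log n)$ and $a+2b\le4(1-\varepsilon)\log n$. For every $\delta\in(0,1)$,
\[
\sup_{\widehat\pi}\dP\big(\ov(\widehat\pi,\pi^\star)>\delta\big)=o(1).
\]
\end{theorem}

Two cases are immediate. If $\rho=1$ or $\eta=1$, the almost surely distinct edge weights of $A$, or rows of $X$, reappear in the second network and determine $\pi^\star$ for $n\ge3$. If $\rho=\eta=0$, the data are independent of $\pi^\star$ and every estimator has expected overlap $1/n$. From now on we assume $0<a+b<\infty$.

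\subsection{Discussion}
Normalize the posterior weights so that $\pi^\star$ has weight $1$. Let $Z_t$ be the total weight of the permutations making $t$ errors, and let $Z=\sum_tZ_t$. When $I$ is of order $\log n$, our two main bounds read, up to errors $o(n\log n)$,
\[
\log Z_t\le t(\log n-I),\qquad \log Z\ge n(\log n-I).
\]
If $I\ge(1+\varepsilon)\log n$, the first bound shows that only $t=o(n)$ can compete with the truth. If $I\le(1-\varepsilon)\log n$, the two bounds together show that only $t=n-o(n)$ can account for $Z$. These are Theorems~\ref{thm:almost} and~\ref{thm:partial}.

\paragraph{Comparison with the original proof.}
No lemma of \citet{YG26} is used. Their second moment analysis of $Z$ and their concentration bound for $\log Z$ are both replaced by the short proof of Lemma~\ref{lem:lower}. Their Hanson--Wright estimates, for several families of quadratic forms indexed by permutations and pairs of permutations, are replaced by Lemma~\ref{lem:norms}. This is also the only place where $d=\omega(\log n)$ enters. In Theorem~\ref{thm:exact}$(ii)$, we apply Chebyshev's inequality conditionally on the first network. One covariance formula then does the work of two joint-tail lemmas and a decoupling argument.

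\paragraph{On the origin of the ideas.}
Comparing restricted and full partition functions is the plan of \citet{VM25}, \citet{YG26} and \citet{WYFM26}. Treating separately the term that depends only on $D_\sigma$, as in Lemma~\ref{lem:upper}, appears in \citet{WXY22} and \citet{YG26}. The change of measure in Lemma~\ref{lem:lower} is the planting trick of \citet{ACO08}, in the form used by \citet{MNSZ22} for the spread lemma and by \citet{MNSSZ23} for planted subgraphs. Its averaged form is the elementary upper bound on mutual information noted in \citet{WXY22}. Counting transpositions comes from \citet{Gan22}. \citet{YG26} also condition on one network, and use Jensen's inequality for the first moment of that count. Our covariance bound is the classical argument of \citet{Ber64}, based on the identity of \citet{Pla54}. The contribution of this note is the combination of these tools into a short proof.

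\subsection{Paper organization}
Section~\ref{sec:bayes} describes the posterior and states three bounds. Section~\ref{sec:exact} proves Theorem~\ref{thm:exact}, and Section~\ref{sec:partial} proves Theorems~\ref{thm:almost} and~\ref{thm:partial}. The four lemmas are proved in the appendices.

\section{Bayes-optimal estimators}\label{sec:bayes}
We put edges and features in a single vector, indexed by $\cC=\binom{[n]}2\sqcup([n]\times[d])$. Define $x,y\in\dR^{\cC}$ by
\[
x_{\{i,j\}}=\sqrt{\frac an}\,A_{i,j},\quad
x_{(i,k)}=\sqrt{\frac bd}\,X_{i,k},\qquad
y_{\{i,j\}}=\frac{B_{i,j}}{\sqrt{1-\rho^2}},\quad
y_{(i,k)}=\frac{Y_{i,k}}{\sqrt{1-\eta^2}}.
\]
A permutation $\pi$ acts on $\cC$ by $\{i,j\}\mapsto\{\pi(i),\pi(j)\}$ and $(i,k)\mapsto(\pi(i),k)$. It acts isometrically on $\dR^{\cC}$ by $(\pi x)_{\pi(e)}=x_e$. The model becomes
\[
y=\pi^\star(x+g),
\]
where $g$ is a standard Gaussian vector, and $g$, $\pi^\star$ and $(A,X)$ are independent.

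Given $(A,X)$ and $\pi^\star=\pi$, the density of $y$ with respect to the standard Gaussian measure $\gamma$ on $\dR^{\cC}$ is
\[
L_\pi=\exp\big(\langle y,\pi x\rangle-\tfrac12\|x\|^2\big).
\]
The posterior law $\Ppost$ of $\pi^\star$ is proportional to $L_\pi$. Since $\|\sigma x\|=\|x\|$, we have
\[
\frac{L_{\pi^\star\sigma}}{L_{\pi^\star}}=e^{\langle x+g,\,\sigma x-x\rangle}=e^{-V(\sigma)},
\qquad\text{where}\qquad
V(\sigma)=\tfrac12\|\sigma x-x\|^2-\langle g,\sigma x-x\rangle .
\]
Therefore
\[
\Ppost(\pi^\star\sigma)=\frac{e^{-V(\sigma)}}{Z},\qquad
Z=\sum_{t=0}^nZ_t,\qquad Z_t=\sum_{\sigma\in\cS_{n,t}}e^{-V(\sigma)}.
\]
The estimator $\MAP$ maximizes the probability of exact recovery. It equals $\pi^\star\widehat\sigma$ for a minimizer $\widehat\sigma$ of $V$, and $V(\widehat\sigma)\le V(\mathrm{id})=0$.

\subsection{Concentration bound for the norms}
For $S\subseteq[n]$, let $x_S$ agree with $x$ on the coordinates that involve a node of $S$, and vanish elsewhere. Put
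\[
w_t=t\Big[a\Big(1-\frac t{2n}\Big)+b\Big],
\qquad\text{so that}\qquad
w_t\ge2tI\ge\frac{t(a+b)}2\quad\text{and}\quad w_n=2nI.
\]
The next lemma is proved in Appendix~\ref{app:norms} by a union bound.

\begin{lemma}\label{lem:norms}
There is an event $\cH$ of probability $1-o(1)$, depending only on $x$, on which, for all $t\ge2$ and $\sigma\in\cS_{n,t}$,
\[
\|x_{D_\sigma}\|^2=(1+o(1))\,w_t,\qquad \|\sigma x-x\|^2=(2+o(1))\,w_t .
\]
\end{lemma}

\subsection{Upper bound for $Z_t$}
With $S=D_\sigma$, the noise term in $-V(\sigma)$ is $\langle g,\sigma x_S\rangle-\langle g,x_S\rangle$. The second part takes at most $2^n$ values as $\sigma$ varies, so it is cheap to bound uniformly. Markov's inequality handles the first part. The details are in Appendix~\ref{app:upper}.

\begin{lemma}\label{lem:upper}
W.h.p., for all $0\le t\le n$,
\[
Z_t\le\exp\big(t\log n-(1-o(1))\,tI+o(n\log n)\big).
\]
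\end{lemma}

Suppose that $I\ge(1+\varepsilon)\log n$, and fix $\alpha\in(0,1)$. For $t\ge\alpha n$, the exponent above is at most $-(\alpha\varepsilon-o(1))n\log n$, so $Z_t<1$. On the other hand, $e^{-V(\widehat\sigma)}\ge1$. We conclude that
\begin{equation}\label{eq:far}
I\ge(1+\varepsilon)\log n\quad\Longrightarrow\quad |D_{\widehat\sigma}|<\alpha n\ \text{ w.h.p.}
\end{equation}

\subsection{Lower bound for $Z$}
The bound of Lemma~\ref{lem:upper} at $t=n$ is matched by a lower bound on $Z$. It is obtained in Appendix~\ref{app:lower} by a change of measure.

\begin{lemma}\label{lem:lower}
If $I=O(\log n)$, then w.h.p.
\[
Z\ge\exp\big(n(\log n-I)-o(n\log n)\big).
\]
\end{lemma}

\section{Exact recovery}\label{sec:exact}
By the definition of $V$, for $\sigma\ne\mathrm{id}$,
\begin{equation}\label{eq:pair}
\dP\big(V(\sigma)\le0\mid x\big)=\dP\big(V(\sigma)<0\mid x\big)=Q\big(\tfrac12\|\sigma x-x\|\big).
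\end{equation}

\subsection{Achievability result}
\begin{proof}[Proof of Theorem~\ref{thm:exact}$(i)$]
Take $\alpha=\varepsilon/(1+\varepsilon)$. Since $I\ge(a+b)/4\ge(1+\varepsilon)\log n$, \eqref{eq:far} gives $|D_{\widehat\sigma}|<\alpha n$ w.h.p. For $2\le t<\alpha n$,
\[
w_t\ge(1-\alpha/2)\,t(a+b)\ge4(1+\varepsilon/2)\,t\log n .
\]
Hence, on $\cH$ and for large $n$, \eqref{eq:pair} shows that each $\sigma\in\cS_{n,t}$ satisfies
\[
\dP\big(V(\sigma)\le0\mid x\big)\le e^{-(1+o(1))w_t/4}\le n^{-(1+\varepsilon/3)t}.
\]
The sum over all such $\sigma$ and $t$ is at most $\sum_{t\ge2}n^{-\varepsilon t/3}=o(1)$. Thus $\widehat\sigma=\mathrm{id}$ w.h.p.
\end{proof}

\subsection{Converse result}
Let $N$ count the transpositions $\tau$ with $V(\tau)<0$. Its conditional moments are estimated in Appendix~\ref{app:moments}.

\begin{lemma}\label{lem:moments}
Assume that $4\log n-2\log\log n\le a+b\le4\log n-\log\log n-\omega(1)$. Then, w.h.p.\ over $x$,
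\[
\dE[N\mid x]=\omega(1)\qquad\text{and}\qquad\Var(N\mid x)\le\dE[N\mid x]+o(1).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:exact}$(ii)$]
The optimal estimator $\MAP$ fails whenever $N\ge1$, so it suffices to show that $\dP(N=0)=o(1)$. Multiplying $(a,b)$ by $\theta^2\ge1$ amounts to multiplying $x$ by $\theta$. The condition $V(\tau)<0$ then becomes $\langle g,\tau x-x\rangle>\frac\theta2\|\tau x-x\|^2$, so $N$ can only decrease. If $a+b<4\log n-2\log\log n$, we may therefore scale up to equality, which preserves the hypothesis of the theorem. Now Lemma~\ref{lem:moments} and Chebyshev's inequality give, w.h.p.\ over $x$,
\[
\dP(N=0\mid x)\le\frac{\Var(N\mid x)}{\dE[N\mid x]^2}=o(1).\qedhere
\]
\end{proof}

\section{Almost exact and partial recovery}\label{sec:partial}
\subsection{Achievability of almost exact recovery}
\begin{proof}[Proof of Theorem~\ref{thm:almost}]
The hypothesis is $I\ge(1+\varepsilon)\log n$, and $\ov(\MAP,\pi^\star)=1-|D_{\widehat\sigma}|/n$. Apply \eqref{eq:far} with $\alpha=1-\delta$.
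\end{proof}

\subsection{Impossibility of partial recovery}
\begin{proof}[Proof of Theorem~\ref{thm:partial}]
\emph{First step: a posterior sample.} The hypothesis is $I\le(1-\varepsilon)\log n$. For fixed $\beta\in(0,1)$, Lemmas~\ref{lem:upper} and~\ref{lem:lower} show that w.h.p.
\[
\Ppost\big(\{\pi:\ov(\pi,\pi^\star)\ge\beta\}\big)
=\sum_{t\le(1-\beta)n}\frac{Z_t}{Z}
\le\exp\big(-\beta n(\log n-I)+o(n\log n)\big)=o(1).
\]
Since $\beta$ is arbitrary, a sample $\widetilde\pi$ from $\Ppost$, drawn independently of $\pi^\star$ given the data, satisfies $\dE[\ov(\widetilde\pi,\pi^\star)]=o(1)$.

\emph{Second step: an arbitrary estimator.} We finish with the standard comparison through posterior marginals. Let $p_{i,j}=\dP(\pi^\star(i)=j\mid A,B,X,Y)$. For every estimator $\widehat\pi$, the Cauchy--Schwarz inequality gives
\[
\dE[\ov(\widehat\pi,\pi^\star)]^2
=\Big(\dE\,\frac1n\sum_ip_{i,\widehat\pi(i)}\Big)^2
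\le\dE\,\frac1n\sum_{i,j}p_{i,j}^2
=\dE[\ov(\widetilde\pi,\pi^\star)]=o(1).
\]
This bound does not depend on $\widehat\pi$, and the theorem follows from Markov's inequality.
\end{proof}

\paragraph{AI disclosure.} This note, including its proofs, was written by an AI system.

\appendix

\section{Proof of Lemma~\ref{lem:norms}}\label{app:norms}
A $K$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\Var f\le K^2$ and $\dP(|f-\dE f|>Ku)\le2e^{-u^2/2}$ for $u\ge0$ \citep[Theorems~3.20 and~5.6]{BLM13}. If $f\ge0$, the first bound gives $0\le\sqrt{\dE f^2}-\dE f\le K$, and so
\begin{equation}\label{eq:conc}
\dP\Big(\big|f-\sqrt{\dE f^2}\big|>K(1+u)\Big)\le2e^{-u^2/2}.
\end{equation}

Let $\sigma\in\cS_{n,t}$ and $S=D_\sigma$. The coordinates involving $S$ are $td$ features and $t(n-t/2)-t/2$ edges. All of them are moved by $\sigma$, except the at most $t/2$ edges whose endpoints it swaps. Hence
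\[
\dE\|x_S\|^2=(1+O(1/n))\,w_t,\qquad \dE\|\sigma x-x\|^2=(2+O(1/n))\,w_t .
\]
As functions of the independent entries of $(A,X)$, both $\|x_S\|$ and $\|\sigma x-x\|$ are $K$-Lipschitz with $K=2\sqrt{(a+b)/\min(n,d)}$. Take $u=2\sqrt{t\log n}$ in \eqref{eq:conc}. Since $\min(n,d)=\omega(\log n)$ and $w_t\ge t(a+b)/2$, we have $K(1+u)=o(\sqrt{w_t})$. The two estimates therefore hold for all $\sigma$ outside an event of probability at most $\sum_{t\ge2}n^t\cdot4n^{-2t}=o(1)$. \qed

\section{Proof of Lemma~\ref{lem:upper}}\label{app:upper}
Since $Z_0=1$ and $Z_1=0$, we consider $t\ge2$. Condition on $x$, and assume that $\cH$ holds. Let $\sigma\in\cS_{n,t}$ and $S=D_\sigma$. Then $\sigma x-x=\sigma x_S-x_S$, so
\begin{equation}\label{eq:factor}
e^{-V(\sigma)}=
\underbrace{\exp\Big(\langle g,\sigma x_S\rangle-\tfrac12\|x_S\|^2\Big)}_{=:M_\sigma}\;
\exp\Big(\tfrac12\|x_S\|^2-\tfrac12\|\sigma x-x\|^2-\langle g,x_S\rangle\Big).
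\end{equation}
Each $M_\sigma$ has mean $1$, because $\|\sigma x_S\|=\|x_S\|$. By Markov's inequality, with probability at least $1-1/n$, we have $\sum_{\sigma\in\cS_{n,t}}M_\sigma\le n^{t+2}$ for all $t$.

Also, with probability at least $1-2^ne^{-2n}$, every $S\subseteq[n]$ satisfies
\[
-\langle g,x_S\rangle\le2\sqrt n\,\|x_S\|\le\frac{\|x_S\|^2}{\sqrt{\log n}}+n\sqrt{\log n}.
\]
By Lemma~\ref{lem:norms}, the last exponent in \eqref{eq:factor} is then at most $-(\frac12-o(1))w_t+n\sqrt{\log n}$. Summing over $\sigma$ and using $w_t\ge2tI$, we get
\[
Z_t\le n^{t+2}\exp\Big(-(1-o(1))\,tI+n\sqrt{\log n}\Big),
\]
which is the claim. \qed

\section{Proof of Lemma~\ref{lem:lower}}\label{app:lower}
Let $L=\frac1{n!}\sum_\pi L_\pi$, so that $Z=n!\,L/L_{\pi^\star}$. Given $(A,X)$, the function $L$ is the density of $y$ with respect to $\gamma$. Therefore
\[
\dP(L\le1/n\mid A,X)=\int_{\{L\le1/n\}}L\,\mathrm d\gamma\le\frac1n .
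\]
Lemma~\ref{lem:norms} with $t=n$ gives $\|x\|^2=(2+o(1))nI$ on $\cH$. Moreover, $\langle g,x\rangle\le\sqrt n\,\|x\|$ with probability at least $1-e^{-n/2}$. Since $I=O(\log n)$, w.h.p.
\[
\log L_{\pi^\star}=\tfrac12\|x\|^2+\langle g,x\rangle\le nI+o(n\log n).
\]
The lemma follows from $\log Z=\log n!+\log L-\log L_{\pi^\star}$ and $\log n!\ge n\log n-n$. \qed

\section{Proof of Lemma~\ref{lem:moments}}\label{app:moments}
Write $s=a+b=(4+o(1))\log n$. For a transposition $\tau$, put
\[
v_\tau=\tau x-x,\qquad r_\tau=\tfrac12\|v_\tau\|,\qquad G_\tau=\langle g,v_\tau\rangle/\|v_\tau\| .
\]
Then $N=\sum_\tau\mathbf 1\{G_\tau>r_\tau\}$. Given $x$, the $G_\tau$ are jointly Gaussian with standard marginals.

\paragraph{First step: the conditional mean.}
Let $R_i\in\dR^{n+d}$ be the $i$th row of the matrix $\big(\sqrt{a/n}\,A\ \big|\ \sqrt{b/d}\,X\big)$. For $\tau=(i\ j)$, we have $\|v_\tau\|^2\le2\|R_i-R_j\|^2$. Since $\sum_{i<j}\|R_i-R_j\|^2\le n\sum_i\|R_i\|^2$,
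\[
\binom n2^{-1}\sum_\tau r_\tau^2\le\frac1{n-1}\sum_i\|R_i\|^2
=\frac1{n-1}\Big(\frac{2a}n\sum_{i<j}A_{i,j}^2+\frac bd\sum_{i,k}X_{i,k}^2\Big).
\]
The right-hand side has mean $s+b/(n-1)$ and variance $O(s^2/n)$, so it is at most $s+1$ w.h.p. The function $u\mapsto Q(\sqrt u)$ is decreasing and convex, its derivative being $-e^{-u/2}/\sqrt{8\pi u}$. By Jensen's inequality, w.h.p.
\[
\dE[N\mid x]=\sum_\tau Q(r_\tau)\ge\binom n2Q\big(\sqrt{s+1}\big)
=\Omega\Big(\frac{n^2e^{-s/2}}{\sqrt{\log n}}\Big)=\omega(1),
\]
where the last step is the assumption $s\le4\log n-\log\log n-\omega(1)$.

\paragraph{Second step: the conditional variance.}
The bivariate standard Gaussian density with correlation $u$,
\[
\varphi_u(r,r')=\frac1{2\pi\sqrt{1-u^2}}\exp\Big(-\frac{r^2-2urr'+r'^2}{2(1-u^2)}\Big),
\]
satisfies $\partial_u\varphi_u=\partial_r\partial_{r'}\varphi_u$ \citep{Pla54}. Integrating over a quadrant and then over $u$ shows that, if $G_\tau$ and $G_{\tau'}$ have conditional correlation $c\in(-1,1)$, then
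\begin{equation}\label{eq:cov}
\Cov\big(\mathbf 1\{G_\tau>r_\tau\},\mathbf 1\{G_{\tau'}>r_{\tau'}\}\mid x\big)=\int_0^c\varphi_u(r_\tau,r_{\tau'})\,\mathrm du .
\end{equation}
Here $c=\langle v_\tau,v_{\tau'}\rangle/(\|v_\tau\|\|v_{\tau'}\|)$.

Assume that $\cH$ holds and that $\max_{i,j}|A_{i,j}|\le\log n$, as is the case w.h.p. Then $\|v_\tau\|^2=(4+o(1))s$ and $r_\tau=(2+o(1))\sqrt{\log n}$ for all $\tau$. Hence, uniformly in $|u|\le1/2$,
\[
\varphi_u(r_\tau,r_{\tau'})=n^{-4/(1+u)+o(1)}.
\]
There are two kinds of ordered pairs $\tau\ne\tau'$.
\begin{itemize}
\item At most $n^3$ pairs share a node. For these, $\tau'\tau$ is a $3$-cycle, so Lemma~\ref{lem:norms} gives $\|v_\tau-v_{\tau'}\|^2=\|\tau'\tau x-x\|^2=(6+o(1))s$. By polarization, $\langle v_\tau,v_{\tau'}\rangle=(1+o(1))s$. Thus $c=\frac14+o(1)$, and \eqref{eq:cov} is at most $n^{-16/5+o(1)}$.
\item At most $n^4$ pairs are disjoint. For these, the only coordinates moved by both transpositions are the four edges between $D_\tau$ and $D_{\tau'}$, so $|\langle v_\tau,v_{\tau'}\rangle|\le16(a/n)\log^2n$. Thus $|c|=O(\log^2n/n)$, and \eqref{eq:cov} is at most $n^{-5+o(1)}$.
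\end{itemize}
The variance of each indicator is at most its mean. Adding all terms, we obtain
\[
\Var(N\mid x)\le\dE[N\mid x]+n^{-1/5+o(1)}+n^{-1+o(1)},
\]
as required. \qed

\end{document}
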